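# Multiscale Walk-Sums for Gaussian Variances and Effective Resistances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a fast algorithm for the variances of walk-summable Gaussian graphical models, which loopy belief propagation does not compute correctly. If the information matrix has $m$ non-zero entries, the algorithm estimates all variances to relative error $\epsilon$, with high probability, in $m^{1+o(1)}\epsilon^{-2/3}$ arithmetic operations. The graph is arbitrary. We assume only that $\epsilon$ and the margin of walk-summability are at least inverse polynomial in $m$. The same bound holds for the effective resistances of any $m$ pairs of nodes in a graph with $m$ edges and polynomially bounded conductances. On sparse graphs, the best earlier dependence on $\epsilon$ known to us is $\epsilon^{-3/2}$, or $\epsilon^{-1}$ for expanders. The main tool is a multiscale network of almost linear size whose walk-sums project onto the cycle space of the graph and remain small when all weights are replaced by their absolute values.

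## 1 Introduction

We study the computation of variances in a Gaussian model with a sparse information matrix $J=I-R$, having $n$ variables and $m$ non-zero entries. Johnson, Malioutov and Willsky [1] expressed the covariance $P=J^{-1}$ as a sum over walks. The sum converges absolutely when the model is *walk-summable*, that is, when the entrywise absolute value $\bar R$ has spectral radius $\varrho(\bar R)<1$. They showed that loopy belief propagation then collects every walk needed for the means, but only the backtracking walks for the variances. They proposed two remedies: to collect more walks, and to sample walks at random.

Both remedies meet the same obstacle. The walks that matter can have length of order $1/(1-\varrho(\bar R))$, which is polynomial in $n$ for models with long-range correlations. Methods based on linear solves, such as the probing method of [2], avoid following these walks, but pay heavily for accuracy.

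The strongest guarantees are stated for effective resistances, to which the variance problem reduces. Random projection takes time $\tilde O(m\epsilon^{-2})$ [3]. Chu et al. [4] handle $q$ pairs of nodes in time $m^{1+o(1)}+(n+q)n^{o(1)}\epsilon^{-3/2}$. Dwaraknath, Karmarkar and Sidford [5] reach $\tilde O(m\epsilon^{-1})$ on expanders, where walks mix quickly. Bidirectional methods [6, 7, 8] sum the heavy walks exactly and sample the rest. They can achieve additive error $\epsilon$ at a cost proportional to $\epsilon^{-2/3}$ [7], multiplied by a power of the walk length.

We obtain the exponent $2/3$, with relative error, and remove the dependence on the walk length. Suppose that $\epsilon$ and the *margin* $1-\varrho(\bar R)$ are at least $m^{-c}$ for a fixed $c$. After randomized preprocessing in time $m^{1+o(1)}\epsilon^{-2/3}$, any covariance $P_{ij}$ can be estimated to within $\epsilon\sqrt{P_{ii}P_{jj}}$ in time $m^{o(1)}\epsilon^{-2/3}$ (Proposition 5). The corresponding result for effective resistances, with polynomially bounded conductances, is Proposition 4.

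For example, on a sparse graph with $\epsilon=n^{-1/2}$, all variances take time $n^{4/3+o(1)}$. The bound of [4] is $n^{7/4+o(1)}$, and that of [5] is $\tilde O(n^{3/2})$ for expanders only. On dense graphs the bound of [4] can still be the smaller one.

The proof replaces walks in the graph by walks in an auxiliary network, built in Sections 3 and 4. This network is an oblivious routing for the Euclidean norm. The existence of such routings is studied in [11], and our construction adapts the recursions developed for cuts and congestion in [12, 13]. Section 5 uses the network to correct a sparse approximation of the electrical flows. There we combine the bidirectional idea of [6], hashed inner products as in [5], and the localization theorem of [9], which was used together with $\ell_1$ sketches in [10].

## 2 Preliminaries

We normalize $J$ to have unit diagonal. For any matrix $A$, we write $\bar A$ for its entrywise absolute value, $\|A\|$ for its spectral norm and $A_e$ for its column $e$.

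Throughout, $N$ is a size parameter. We write $a\lesssim b$ for $a\le N^{o(1)}b$, and $\tilde O(\cdot)$ hides powers of $\log N$. We write $A\doteq A'$ if $\|A-A'\|\le N^{-\omega(1)}$. Running times count arithmetic operations on real numbers. Each randomized step succeeds *with high probability*, meaning that it fails with probability at most $N^{-c'}$ for a constant $c'$ of our choice. We use a union bound over these steps without further comment. We fix

$$k=2^{\lceil\sqrt{\log_2 N}\rceil}.$$

**Electrical Networks** Let $\mathcal G$ be a connected multigraph with edge set $\mathcal E$ and conductances $w_e>0$. Orient the edges, and let $B$ have the row $\sqrt{w_e}(\mathbf 1_u-\mathbf 1_v)^\top$ for $e=(u,v)$. The Laplacian and the *transfer current matrix* are

$$L=B^\top B\quad\text{and}\quad \Pi=BL^+B^\top. \tag{1}$$

A vector $x\in\mathbb R^{\mathcal E}$ represents the flow with value $\sqrt{w_e}\,x_e$ on edge $e$. Its divergence is $B^\top x$, and it is a *circulation* if $B^\top x=0$. Thus $I-\Pi$ is the orthogonal projection onto the circulations.

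We identify a pair of nodes $(u,v)$ with the vector $b=\mathbf 1_u-\mathbf 1_v$. Its *effective resistance* is $\mathrm{Res}(b)=b^\top L^+b$. Effective resistance is a metric, and $bb^\top\preceq \mathrm{Res}(b)L$.

**Known Results** We use the following facts for inputs of size $N^{O(1)}$. The algorithms in (F1), (F3)–(F5) and (F7) run in time linear in their input, up to powers of $\log N$. In (F1) and (F3) the conductances lie between $N^{-O(1)}$ and $N^{O(1)}$.

- **(F1)** One can construct a symmetric linear operator that approximates $L^+$ spectrally within a factor $1\pm N^{-\log N}$ and can be applied in time $\tilde O(|\mathcal E|)$ [14]. This gives products with a fixed symmetric matrix $\tilde\Pi\doteq\Pi$. One can also estimate the resistances of any given pairs within a factor of 2 [3].
- **(F2)** For all conductances, $\|\bar\Pi\|=O(\log^2N)$ [9].
- **(F3)** For any node set $C$, one can construct a graph on $C$ with $\tilde O(|C|)$ edges whose Laplacian is spectrally within a factor of 2 of the Schur complement of $L$ onto $C$ [15]. This Laplacian is therefore $\preceq 2L$, and it preserves resistances between nodes of $C$ within a factor of 2.
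- **(F4)** In a multigraph with positive edge lengths, one can find a spanning tree of average stretch at most $\lambda=\tilde O(1)$ [16]. The stretch of an edge is the length of the tree path between its ends divided by its own length.
- **(F5)** One can partition the edges of an unweighted loopless multigraph into connected pieces so that each node lies in $O(\log N)$ pieces and the normalized Laplacian of each piece has spectral gap at least $1/\tilde O(1)$. This follows by repeating the expander decomposition of [17] and applying Cheeger's inequality.
- **(F6)** From $O(\log N)$ random linear measurements of a vector $x$, one can estimate $\|x\|_1$ within a factor of 2 [18]. From $\tilde O(s)$ measurements, one can compute in time $\tilde O(s)$ a sparse $\hat x$ with $\|\hat x-x\|_\infty\le\|x\|_1/s$ [19, 20]. The measurements do not depend on $x$.
- **(F7)** If $1-\varrho(\bar R)\ge N^{-O(1)}$, one can solve linear systems in $I-\bar R$ to inverse polynomial accuracy [21].

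## 3 Walk-Sum Networks

A *network* is a directed acyclic graph with real weights on its arcs. Some of its sources are marked as inputs and some of its sinks as outputs. Let $W_{z'z}$ be the weight of the arc $z\to z'$. The matrices of walk-sums and of absolute walk-sums are

$$\Omega=\sum_{l\ge0}W^l\quad\text{and}\quad \Omega_{\rm abs}=\sum_{l\ge0}\bar W^l. \tag{2}$$

The network *represents* the block of $\Omega$ whose rows are outputs and whose columns are inputs. Its *size* is its number of nodes and arcs, and its *gain* is $\|\Omega_{\rm abs}\|$. Products with $\Omega$, $\Omega_{\rm abs}$ and their transposes take time linear in the size. The gain plays the role that $1/(1-\varrho(\bar R))$ plays in the original model.

Networks can be combined by the following rules.

- A sparse matrix $A$ has a two-layer network of gain at most $1+\|\bar A\|$.
- Reversing all arcs represents the transpose, with the same gain.
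- A disjoint union represents the direct sum, and its gain is the largest of the gains.
- Joining the outputs of one network to the inputs of another by unit arcs represents the product. If the gains are $\gamma_1,\gamma_2$, the new $\Omega_{\rm abs}$ has diagonal blocks of norms $\gamma_1,\gamma_2$ and one off-diagonal block of norm at most $\gamma_1\gamma_2$. So the gain is at most $2\gamma_1\gamma_2$.

Sums are obtained from $A+A'=[I\ \ I](A\oplus A')[I\ \ I]^\top$.

We call $K$ a *cycle projector* of $\mathcal G$ if it maps every vector to a circulation and fixes every circulation:

$$\Pi K=0\quad\text{and}\quad K(I-\Pi)=I-\Pi. \tag{3}$$

We do not require $K$ to be symmetric.

*Example 1.* On a consistently oriented $n$-cycle with unit conductances, $I-\Pi$ has every entry equal to $1/n$. A random walk needs about $n^2$ steps to go around the cycle. However, $I-\Pi$ is represented by a network with a single middle node, joined to every input and output by arcs of weight $n^{-1/2}$. This network has size $O(n)$ and gain at most 3.

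Every graph has a representation of this kind, provided that we allow an oblique projection.

**Proposition 1 (Cycle projectors of small gain)** *Let $\mathcal G$ be connected, with $|\mathcal E|\lesssim N$ and conductances between $N^{-O(1)}$ and $N^{O(1)}$. With high probability, in time $\lesssim N$, one can construct a network of size $\lesssim N$ and gain $\lesssim1$ that represents a matrix $\tilde K\doteq K$, where $K$ is a cycle projector of $\mathcal G$.*

## 4 Recursive Construction on Trees and Expanders

This section proves Proposition 1. We reduce a graph with $\mu$ edges to $k$ graphs with $\tilde O(\mu/k)$ edges each, and lose only a factor $\tilde O(1)$ in the gain.

*Step 1: Reweighting.* We construct spanning trees in rounds $t=1,\dots,k$. Each round also assigns a factor $\kappa^{(t)}_e\in[1,k]$ to every edge.

In round $t$, let $p$ be the probability vector with $p_e\propto\exp(\frac1k\sum_{\tau<t}\kappa_e^{(\tau)})$. Put $a_e=\sqrt{\lceil\mu p_e\rceil}$, so that $a_e\ge1$ and $\sum_e a_e^2\le2\mu$. Apply (F4) to the multigraph with $a_e^2$ copies of each edge $e$, each of length $a_e/\sqrt{w_e}$.

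For a tree edge $g$ and a non-tree edge $e$, let $M_{ge}=\sqrt{w_e/w_g}$ if $g$ lies on the tree path of $e$, and $M_{ge}=0$ otherwise. Define the *loads*

$$h_e=\sum_g M_{ge}\frac{a_g}{a_e}\quad\text{and}\quad h_g=\sum_e M_{ge}\frac{a_e}{a_g}. \tag{4}$$

The load $h_e$ is the stretch of $e$. Also $\sum_g a_g^2h_g=\sum_e a_e^2h_e$, where the sums run over tree and non-tree edges respectively. Hence

$$\sum_{f\in\mathcal E}a_f^2h_f\le4\lambda\mu. \tag{5}$$

Call an edge *exceptional* if its load exceeds $k$. By (5) there are at most $4\lambda\mu/k$ exceptional edges. Put $\kappa_f^{(t)}=1$ for these edges and $\kappa_f^{(t)}=\max(1,h_f)$ for the others.

Since $p_f\le a_f^2/\mu$, (5) gives $\sum_fp_f\kappa_f^{(t)}\le1+4\lambda$. Now $e^x\le1+2x$ on $[0,1]$, so each round multiplies $\sum_f\exp(\frac1k\sum_\tau\kappa_f^{(\tau)})$ by at most $1+2(1+4\lambda)/k$. This sum starts at $\mu$. Therefore every edge satisfies

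$$\frac1k\sum_{t=1}^k\kappa_f^{(t)}\le\Lambda:=\ln\mu+2+8\lambda. \tag{6}$$

Let $\mathcal G_t$ have conductances $w'_g=\kappa^{(t)}_gw_g$ on the edges of tree $t$, and $w'_e=w_e/\kappa^{(t)}_e$ on the other edges. The diagonal matrix $S_t$ with entries $\sqrt{w_f/w'_f}$ converts the coordinates of a flow in $\mathcal G$ to its coordinates in $\mathcal G_t$. So, if $K_t$ is a cycle projector of $\mathcal G_t$ for each $t$, then

$$K=\frac1k\sum_tS_t^{-1}K_tS_t \tag{7}$$

is a cycle projector of $\mathcal G$. It is the product of the block row $(S_t^{-1}/\sqrt k)_t$, the direct sum $\bigoplus_tK_t$ and the block column $(S_t/\sqrt k)_t$. The two outer factors are non-negative, and by (6) their norms are at most $\sqrt\Lambda$. We now fix $t$ and construct $K_t$.

*Step 2: Sliding edges along the tree.* Let $e=(u,v)$ be a non-exceptional non-tree edge. If its tree path contains exceptional edges, let $u'$ be the node where the path enters the first of them and $v'$ the node where it leaves the last. Otherwise put $u'=v'=v$. Replace $e$ by an edge $(u',v')$ of the same conductance. Call the resulting graph $\mathcal G'$.

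A flow along $e$ has the same divergence as the flow that follows the tree from $u$ to $u'$, then the new edge, then the tree from $v'$ to $v$. This substitution is a linear map $I+\Phi$, where $\Phi_{ge}=\pm\sqrt{w'_e/w'_g}$ for $g$ on the two tree paths and all other entries vanish. Since $\Phi^2=0$, its inverse is $I-\Phi$. Hence a cycle projector $K'$ of $\mathcal G'$ gives

$$K_t=(I-\Phi)K'(I+\Phi). \tag{8}$$

The non-zero entries of $\bar\Phi$ equal $M_{ge}/\sqrt{\kappa_g\kappa_e}$ and involve only non-exceptional edges, for which $h\le\kappa$. Summing over such edges, Cauchy–Schwarz and (4) give, for $x,y\ge0$,

$$y^\top\bar\Phi x\le\Big(\sum_{g,e}\frac{y_g^2M_{ge}a_e}{\kappa_ga_g}\Big)^{1/2}\Big(\sum_{g,e}\frac{x_e^2M_{ge}a_g}{\kappa_ea_e}\Big)^{1/2}\le\|y\|\,\|x\|. \tag{9}$$

The matrix $\Phi$ may be dense, so we factor it. Take a heavy-path decomposition of the tree and the dyadic subpaths of each heavy path. This gives a family of *segments* such that each edge lies in $O(\log N)$ segments and each tree path is a disjoint union of $O(\log^2N)$ segments. The same decomposition computes the loads and the nodes $u',v'$ in time $\tilde O(\mu)$.

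For a segment $\sigma$, put $\alpha_\sigma=(\sum_{g\in\sigma}1/w'_g)^{1/2}$. Let $(\Phi_1)_{\sigma e}=\pm\alpha_\sigma\sqrt{w'_e}$ if $\sigma$ is used in the two paths of $e$, and let $(\Phi_2)_{g\sigma}=\pm1/(\alpha_\sigma\sqrt{w'_g})$ if $g\in\sigma$. With the signs given by the orientations, $\Phi=\Phi_2\Phi_1$ and $\bar\Phi=\bar\Phi_2\bar\Phi_1$.

The columns of $\Phi_2$ are unit vectors and its rows have $O(\log N)$ non-zero entries, so $\|\bar\Phi_2\|^2=O(\log N)$. For $x\ge0$, (9) gives

$$\|\bar\Phi_1x\|^2=\sum_{g,\sigma}\big((\bar\Phi_2)_{g\sigma}(\bar\Phi_1x)_\sigma\big)^2\le\|\bar\Phi x\|^2\le\|x\|^2 .$$

Thus $\Phi$ has a network of size $\tilde O(\mu)$ and gain $\tilde O(1)$.

*Step 3: Shrinking the tree.* Let $C$ be the set of ends of exceptional edges. Every non-tree edge of $\mathcal G'$ is a loop or has both ends in $C$. So a circulation is arbitrary on the loops, and it vanishes on tree edges outside the smallest subtree containing $C$. Cut this subtree into paths at the nodes of $C$ and at its branch points. A circulation has constant flow along each of these paths.

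Delete the loops and the tree edges outside the subtree. Replace each path $\sigma$ by one edge of conductance $w_\sigma=(\sum_{g\in\sigma}1/w'_g)^{-1}$. The resulting *core* has at most $2|C|=\tilde O(\mu/k)$ nodes and at most $\mu$ edges.

Let $Z$ send the coordinate of $\sigma$ to the unit vector with entries $\pm\sqrt{w_\sigma/w'_g}$, $g\in\sigma$, and leave the other core coordinates unchanged. Then $Z^\top Z=I$ and $\|\bar Z\|\le1$. Moreover, $Z$ maps the circulations of the core onto the circulations of $\mathcal G'$ that vanish on loops. We may therefore take

$$K'=I_{\rm loops}\oplus ZK_{\rm core}Z^\top. \tag{10}$$

*Step 4: Replacing expanders by stars.* The core has few nodes but may have many edges. Round its conductances to powers of two. As in Step 1, this only conjugates the projector by a diagonal matrix, here with entries between $1/2$ and $2$. Apply (F5) to each class of edges with equal conductance.

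For a piece $F$, let $B_F$ be its weighted incidence matrix and $D_F$ the diagonal matrix of its weighted degrees. Replace $F$ by a star, with a new center joined to each node $u$ of $F$ by an edge of conductance $(D_F)_{uu}$. Call the union of these stars $\mathcal G^*$. Put

$$Q_F=D_F^{-1/2}B_F^\top\quad\text{and}\quad Q=\bigoplus_FQ_F .$$

The map $Q_F$ sends a flow on $F$ to a flow on the star with the same divergence at the old nodes and zero divergence at the center. Because $F$ is connected, its range consists of all star flows with zero divergence at the center. It follows that $Q$ and its pseudoinverse $Q^+$ both send circulations to circulations. Also, the range of $I-Q^+Q$ is $\ker Q$, which consists of circulations. Hence a cycle projector $K^*$ of $\mathcal G^*$ gives the cycle projector

$$K_{\rm core}=I-Q^+(I-K^*)Q. \tag{11}$$

We have $\|\bar Q\|\le\sqrt2$. The matrix $Q_FQ_F^\top$ is the normalized Laplacian of $F$, and

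$$Q_F^+=\tfrac12Q_F^\top\sum_{j\ge0}\big(I-\tfrac12Q_FQ_F^\top\big)^j. \tag{12}$$

By the spectral gap, $l=\tilde O(1)$ terms of (12) give error at most $N^{-\log N}$. The matrix being powered is sparse and non-negative, with norm at most 1. So the truncated sum is represented by $l$ consecutive layers, each also joined to the output, with gain $l^{O(1)}$. This gives a network for the truncated $Q^+$ of size $\tilde O(\mu)$ and gain $\tilde O(1)$.

*The recursion.* We apply the construction to each of the $k$ graphs $\mathcal G^*$, and stop at graphs with no edges. Each level changes the extreme conductances by a factor $N^{O(1)}$. During the first $\log N$ levels, Step 4 therefore has $O(\log^2N)$ classes. So each $\mathcal G^*$ has at most $\Lambda_0\mu/k$ edges, for a fixed $\Lambda_0=\tilde O(1)$, and the recursion ends after $O(\sqrt{\log N})$ levels.

Level $j$ has at most $\Lambda_0^j|\mathcal E|$ edges in total, and each costs $\tilde O(k)$ in time and size. Both totals are thus $\lesssim N$. By (7), (8), (10), (11) and the rules of Section 3, each level multiplies the gain by $\tilde O(1)$, so the final gain is $\lesssim1$. For the same reason, the truncation errors in (12) are amplified by a factor $\lesssim1$. This proves Proposition 1. $\diamond$

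## 5 Walk-Sum Estimation of Covariances

We first estimate entries of $\Pi$ with additive error. We then show that any pair of nodes can be written in terms of a few well-chosen edges, which converts additive error to relative error.

### 5.1 Estimating transfer currents

By (3), we have $(I-\Pi)K^\top=I-\Pi$ and $\Pi(I-K)=\Pi$. So for every matrix $X$,

$$\Pi=X-(I-\Pi)K^\top X+\Pi(I-K)(I-X). \tag{13}$$

Again by (3),

$$K^\top X=-K^\top(\Pi-X)\quad\text{and}\quad(I-K)(I-X)=(I-K)(\Pi-X). \tag{14}$$

The two matrices in (14) measure how far $X$ is from obeying Kirchhoff's voltage and current laws. They are small when $X$ is close to $\Pi$, and their left sides are walk-sums that do not involve $\Pi$. We will find $X$ with error about $1/s$, and then estimate the correction in (13) with error smaller by a further factor $\sqrt s$.

**Proposition 2 (Transfer currents)** *Let $\mathcal G$ be as in Proposition 1, and let $s\le N^{O(1)}$ be a positive integer. After preprocessing in time $\lesssim Ns$, any entry of $\Pi$ can be estimated with high probability, with additive error $\lesssim s^{-3/2}$, in time $\lesssim s$.*

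*Proof.* Use Proposition 1 to build a network for $T=\tilde K^\top\oplus(I-\tilde K)$. Let $\mathcal N$ be its node set. Each edge of $\mathcal G$ corresponds to two inputs and two outputs.

*Weights.* Define a symmetric non-negative matrix $\Gamma$ on $\mathcal E\cup\mathcal N$. Its $\mathcal E$-block is the entrywise absolute value of $\tilde\Pi$, and its $\mathcal N$-block is $\Omega_{\rm abs}+\Omega_{\rm abs}^\top$. It has a unit entry between each edge and each of the four corresponding nodes. By (F2) and Proposition 1, $\|\Gamma\|\le\gamma$ for a known $\gamma\lesssim1$.

Given $x\ge0$, we can compute in time $\lesssim N$ a vector $y(x)$ with $\Gamma x\le y(x)\le4\Gamma x$. Indeed, the $\mathcal E$-block asks for the $\ell_1$ norms of the rows of $\tilde\Pi\,\mathrm{diag}(x)$. One product with $\tilde\Pi$ takes a linear measurement of all these rows at once, so (F6) applies. The other blocks can be applied exactly.

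Let $d$ be the dimension of $\Gamma$ and $l=\lceil\log_2d\rceil$. Put $\nu^0=\mathbf 1$, $\nu^{i+1}=y(\nu^i)/(8\gamma)$ and $\nu=\sum_{i=0}^l\nu^i$. Then $\|\nu^i\|\le2^{-i}\sqrt d$, and in particular $\nu^{l+1}\le\nu^0$. Hence

$$1\le\nu_z\le2\sqrt d\quad\text{and}\quad\Gamma\nu\le8\gamma\sum_{i=1}^{l+1}\nu^i\le8\gamma\nu. \tag{15}$$

For a vector $x$, define

$$\mathrm{mass}(x)=\sum_z\nu_z|x_z|\quad\text{and}\quad\mathrm{ht}(x)=\max_z|x_z|/\nu_z .$$

Note that $\|x\|^2\le\mathrm{mass}(x)\,\mathrm{ht}(x)$.

Call a matrix $A$ *tame* if $\bar A\nu\lesssim\nu$ and $\bar A^\top\nu\lesssim\nu$, with $\nu$ restricted to the relevant indices. A tame matrix increases mass and height by factors $\lesssim1$, and its column $e$ has mass $\lesssim\nu_e$. Sums and products of boundedly many tame matrices are tame. By (15), the matrices $\tilde\Pi$, $\Omega$, $\Omega_{\rm abs}$ and the identifications of edges with inputs and outputs are tame.

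*Large entries.* Suppose that $A$ is tame and that a product with $A$ takes time $\lesssim N$. We claim that in time $\lesssim Ns$ we can list the non-zero entries of a matrix $\hat A$ with

$$|\hat A_{ze}-A_{ze}|\le|A_{ze}|\quad\text{and}\quad\mathrm{ht}(\hat A_e-A_e)\lesssim\frac1{s\nu_e}. \tag{16}$$

Row $z$ of $A\,\mathrm{diag}(\nu)$ has $\ell_1$ norm at most $C_0\nu_z$, for a known $C_0\lesssim1$. By (F6), $\tilde O(s)$ products with $A$ recover every row $z$ with entrywise error at most $\eta_z=C_0\nu_z/s$. Discard the estimates smaller than $2\eta_z$ in absolute value. A retained entry has true magnitude at least $\eta_z$, and a discarded one has true magnitude at most $3\eta_z$. Dividing column $e$ by $\nu_e$ gives (16).

It follows from (16) that $\hat A$ is tame and that

$$\|\hat A_e-A_e\|^2\lesssim\nu_e\cdot\frac1{s\nu_e}=\frac1s. \tag{17}$$

Apply this procedure to $\tilde\Pi$ and call the result $X$. Let $Y$ be the tame matrix obtained by stacking $X$ above $I-X$, with its rows indexed by the inputs. Put $\theta_e=1/(s\nu_e)$. Equations (13), (14) and (16) give

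$$\Pi\doteq X+[\,\tilde\Pi-I\ \ \ \tilde\Pi\,]\,TY\quad\text{and}\quad\mathrm{ht}(TY_e)\lesssim\theta_e. \tag{18}$$

The errors from replacing $\Pi,K$ by $\tilde\Pi,\tilde K$ are absorbed in the second bound because $\theta_e\ge N^{-O(1)}$.

*Gathering the heavy walks.* For each edge $e$, place the vector $Y_e$ on the inputs. Visit the nodes holding non-zero values in topological order, using a priority queue. If a node $z$ is not an output and holds a value $x$ with $|x|\ge\theta_e\nu_z$, *push* it: add $W_{z'z}x$ to each successor $z'$ and set the value at $z$ to zero. Let $r_e\in\mathbb R^{\mathcal N}$ be the final vector of values. A push does not change the walk-sum arriving at the outputs. Hence

$$TY_e=\Omega_{\rm out}r_e, \tag{19}$$

where $\Omega_{\rm out}$ consists of the output rows of $\Omega$.

The value held at $z$ never exceeds $(\Omega_{\rm abs}\bar Y)_{ze}$ in magnitude. So $\mathrm{mass}(r_e)\lesssim\nu_e$, and the number of edges $e$ for which $z$ is pushed is at most

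$$\sum_e\frac{(\Omega_{\rm abs}\bar Y)_{ze}}{\theta_e\nu_z}=s\,\frac{(\Omega_{\rm abs}\bar Y\nu)_z}{\nu_z}\lesssim s .$$

Each arc is therefore used $\lesssim s$ times, and all the vectors $r_e$ are computed in time $\lesssim Ns$.

Let $r_e^\circ$ be the part of $r_e$ away from the outputs. It has height at most $\theta_e$ by construction. Since outputs are sinks, (19) shows that the remaining part of $r_e$ equals $TY_e-\Omega_{\rm out}r^\circ_e$. By (18) and tameness, this also has height $\lesssim\theta_e$. Thus

$$\mathrm{ht}(r_e)\lesssim\frac1{s\nu_e}\quad\text{and}\quad\|r_e\|^2\lesssim\frac1s. \tag{20}$$

*Sampling the remainder.* Let $A=([\,\tilde\Pi-I\ \ \ \tilde\Pi\,]\,\Omega_{\rm out})^\top$. This matrix is tame, and products with it and its transpose take time $\lesssim N$. Compute $\hat A$ as in (16). By (18) and (19),

$$\Pi_{ge}=X_{ge}+\langle\hat A_g,r_e\rangle+\langle A_g-\hat A_g,r_e\rangle\pm N^{-\omega(1)}. \tag{21}$$

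Since $\Pi$ is symmetric, we may order the two edges of a query so that $\nu_g\le\nu_e$.

To estimate the first inner product, sample $z$ with probability proportional to $\nu_z|\hat A_{zg}|$ and return

$$\mathrm{mass}(\hat A_g)\,\mathrm{sign}(\hat A_{zg})\,r_e(z)/\nu_z .$$

This estimate is unbiased. By (20), its magnitude is $\lesssim\nu_g/(s\nu_e)\le1/s$. So the mean of $s$ independent samples has variance $\lesssim s^{-3}$. With stored prefix sums and sorted lists, each sample takes time $\tilde O(1)$.

For the second inner product, let $S$ be an $s\times|\mathcal N|$ matrix whose columns independently have one random sign in a uniformly random row [19]. For fixed $x,y$, the quantity $\langle Sx,Sy\rangle$ has mean $\langle x,y\rangle$ and variance

$$\frac1s\sum_{z\ne z'}\big(x_z^2y_{z'}^2+x_zy_zx_{z'}y_{z'}\big)\le\frac2s\|x\|^2\|y\|^2 .$$

By (17) and (20), the estimate $\langle S(A_g-\hat A_g),Sr_e\rangle$ has variance $\lesssim s^{-3}$. We precompute $SA$ by $s$ products with $A^\top$, and we precompute $S\hat A$ and all the $Sr_e$ from their non-zero entries. This takes time $\lesssim Ns$. Each estimate then takes time $O(s)$.

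Chebyshev's inequality gives error $\lesssim s^{-3/2}$ in (21) with probability at least $3/4$. The median of $O(\log N)$ repetitions, with independent samples and matrices $S$, succeeds with high probability. $\diamond$

### 5.2 Short walks between arbitrary pairs

If $u$ and $v$ are joined by a short walk whose edges have conductance about $1/\mathrm{Res}(u,v)$, then Proposition 2 estimates $\mathrm{Res}(u,v)$ with small relative error. The graph $\mathcal G$ need not contain such a walk. We show that such walks can be added while changing $L$ only slightly.

**Proposition 3 (Short walks)** *Let $\mathcal G$ be connected, with at most $N$ edges and conductances between $N^{-O(1)}$ and $N^{O(1)}$. Let at most $N$ pairs of distinct nodes be given. With high probability, in time $\lesssim N$, one can construct a graph $\mathcal H$ on the same nodes with $L_{\mathcal H}\preceq L/k$, and for each given pair $b$ a walk in $\mathcal H$ joining its nodes. The walk has $\lesssim1$ edges, each of conductance $\gtrsim1/\mathrm{Res}(b)$.*

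*Proof.* It suffices to obtain $L_{\mathcal H}\preceq N^{o(1)}L$ and then scale $\mathcal H$ down. Using (F1), split the pairs into $O(\log N)$ classes, each with resistances in an interval $[r/8,r]$. We treat each class separately, in stages.

A stage starts with $q$ pairs and an upper bound $r$ on their resistances. If $q\le k$, we add each pair to $\mathcal H$ as an edge of conductance $1/r$ and stop. This adds at most $kL$ to $L_{\mathcal H}$.

Otherwise we proceed in rounds. In each round, give every unresolved pair an independent uniform color in $\{1,\dots,k\}$. The ends of the pairs of color 1 become *hubs*. For each $i\ge2$, let $U_i$ be the set of pairs of color 1 or $i$. Apply (F3) to the ends of the pairs in $U_i$, without using their colors, and add the resulting graph $\mathcal H_i$ to $\mathcal H$. For a suitable $D=\tilde O(1)$, at most $|U_i|/2$ nodes of $\mathcal H_i$ have more than $D$ incident edges.

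For an end $u$ of a pair $(u,v)\in U_i$, define a node $u'$ as follows. If $u$ also belongs to another pair of $U_i$, put $u'=u$. Otherwise, if $u$ has at most $D$ edges in $\mathcal H_i$, let $u'$ be the other end of its heaviest edge. In the remaining case $u'$ is undefined. Each node in that case spoils only one pair, so $u'$ and $v'$ are both defined for at least half the pairs of $U_i$. Call these pairs *good*.

The resistance between $u$ and $v$ in $\mathcal H_i$ is at most $2r$, so $u$ has weighted degree at least $1/(2r)$. If $u'\neq u$, the edge $(u,u')$ therefore has conductance at least $1/(2Dr)$, and $\mathrm{Res}(u,u')\le4Dr$ in $\mathcal G$.

A good pair of color $i$ is *resolved* in either of two cases:

- If $u'=v$ or $v'=u$, the pair is joined by a single edge of $\mathcal H_i$ and needs no further work.
- Otherwise, if $u'$ and $v'$ are both hubs, we reduce the pair to $(u',v')$, which has resistance at most $9Dr$.

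Pairs of color 1 are already pairs of hubs, and we count them as resolved too.

Condition on $U_i$ and $\mathcal H_i$. The colors within $U_i$ are still independent and uniform on $\{1,i\}$. If a good pair is not in the first case, each of $u',v'$ is an end of some other pair in $U_i$. Hence, with probability at least $1/8$, a given good pair has color $i$ and is resolved. If $q'$ pairs enter the round, the expected number resolved is thus at least

$$(k-1)\cdot\frac{2q'}{k}\cdot\frac1{16}\ge\frac{q'}{16}.$$

With high probability, $O(\log N)$ rounds resolve all pairs. Since $q>k$, a Chernoff bound shows that these rounds create $O((q/k)\log^2N)$ hubs.

Regard the reduced pairs as an unweighted graph on the hubs. By ball growing [22], we find in nearly linear time a subgraph, with a number of edges linear in the number of hubs, in which every reduced pair is joined by a path of $O(\log N)$ edges. The edges of this subgraph are the pairs of the next stage, with resistance bound $9Dr$.

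There are $O(\sqrt{\log N})$ stages. Each multiplies the resistance bound and the lengths of the walks by $\tilde O(1)$, so both grow by a factor $\lesssim1$ overall. We make $\tilde O(k)$ calls to (F3), each adding at most $2L$ to $L_{\mathcal H}$. This gives the spectral bound and the running time. $\diamond$

We keep only the edges of $\mathcal H$ that occur in the walks. Their conductances lie between $N^{-O(1)}$ and $N^{O(1)}$; the upper bound follows from the diagonal entries of $L_{\mathcal H}\preceq L/k$.

### 5.3 Resistances and variances

The effect of the added edges can be removed by extrapolation.

**Proposition 4 (Effective resistances)** *Fix $c>0$. Let $\mathcal G$ be a connected graph with $m$ edges, let $q$ pairs of nodes be given, and put $N=m+q$. Suppose that the conductances lie in $[N^{-c},N^c]$ and that $N^{-c}\le\epsilon<1$. After randomized preprocessing in time $N^{1+o(1)}\epsilon^{-2/3}$, the quantity $b^\top L^+b'$ can be estimated for any two given pairs $b,b'$ in time $N^{o(1)}\epsilon^{-2/3}$. With high probability the error is at most*

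$$\epsilon\sqrt{\mathrm{Res}(b)\,\mathrm{Res}(b')}.$$

*In particular, all $q$ resistances can be found to relative error $\epsilon$ in time $N^{1+o(1)}\epsilon^{-2/3}$.*

*Proof.* Construct $\mathcal H$ by Proposition 3. Put $\beta=\sqrt{\mathrm{Res}(b)\mathrm{Res}(b')}$ and $F(j)=b^\top(L+jL_{\mathcal H})^+b'$. Diagonalizing $L_{\mathcal H}$ relative to $L$ and applying Cauchy–Schwarz gives

$$F(j)=\sum_\alpha\frac{c_\alpha}{1+jy_\alpha},\qquad0\le y_\alpha\le\frac1k,\qquad\sum_\alpha|c_\alpha|\le\beta .$$

The partial fraction identity

$$\sum_{j=0}^l(-1)^j\binom lj\frac1{1+jy}=\frac{l!\,y^l}{\prod_{j=1}^l(1+jy)}$$

then shows that

$$\Big|F(0)-\sum_{j=1}^l(-1)^{j+1}\binom ljF(j)\Big|\le\Big(\frac lk\Big)^l\beta. \tag{22}$$

Choose $l=O(\sqrt{\log N})$ so that the right side is at most $\epsilon\beta/2$. Then $2^l\lesssim1$.

For $j=1,\dots,l$, apply Proposition 2 to the union of $\mathcal G$ and a copy of $\mathcal H$ with conductances multiplied by $j$. Let $\Pi^{(j)}$ be its transfer current matrix. The vectors $b$ and $b'$ are signed sums of the incidence vectors along their walks. Therefore

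$$F(j)=\sum_{e,g}\pm\frac{\Pi^{(j)}_{eg}}{j\sqrt{w_ew_g}},$$

where $e$ and $g$ run over the two walks and $w$ denotes conductance in $\mathcal H$. There are $\lesssim1$ terms, and each coefficient has magnitude $\lesssim\beta$. So we can estimate the sum in (22) with error $\lesssim\beta s^{-3/2}$. A suitable $s=N^{o(1)}\epsilon^{-2/3}$ makes this at most $\epsilon\beta/2$. $\diamond$

We can now prove the main result. A walk-summable model becomes diagonally dominant after rescaling, and the double cover of Gremban [23] then removes its signs.

**Proposition 5 (Covariances of walk-summable models)** *Fix $c>0$. Let $J=I-R$ be symmetric with unit diagonal and $m$ non-zero entries. Suppose that $\varrho(\bar R)\le1-m^{-c}$ and $m^{-c}\le\epsilon<1$. After randomized preprocessing in time $m^{1+o(1)}\epsilon^{-2/3}$, any entry of $P=J^{-1}$ can be estimated in time $m^{o(1)}\epsilon^{-2/3}$, so that with high probability*

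$$|\hat P_{ij}-P_{ij}|\le\epsilon\sqrt{P_{ii}P_{jj}}.$$

*In particular, all variances can be found to relative error $\epsilon$ in time $m^{1+o(1)}\epsilon^{-2/3}$.*

*Proof.* Delete the entries of $R$ smaller than $m^{-2c-2}$ in absolute value. This does not increase $\varrho(\bar R)$. Since $J\succeq m^{-c}I$, it changes $J$, and hence $P$, spectrally by a factor $1\pm O(\epsilon/m)$. It therefore suffices to treat the modified model with accuracy $\epsilon/2$.

By (F7), find a vector $u$ such that every entry of $(I-\bar R)u$ lies in $[\frac12,\frac32]$. The walk-sum series for $(I-\bar R)^{-1}$ shows that $\frac12\le u_i\le m^{O(1)}$. Put $d_i=u_i((I-\bar R)u)_i$, so that $\frac14\le d_i\le m^{O(1)}$.

Form a graph with nodes $i^+$ and $i^-$ for each variable, and one further node $0$. Join $i^+$ and $i^-$ to $0$ with conductance $d_i$. For each edge $\{i,j\}$ of the model, add two edges of conductance $|R_{ij}|u_iu_j$. They join $i^\pm$ to $j^\pm$ if $R_{ij}>0$, and $i^\pm$ to $j^\mp$ if $R_{ij}<0$. This graph is connected, has $O(m)$ edges, and has conductances between $m^{-O(1)}$ and $m^{O(1)}$.

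Let $U=\mathrm{diag}(u)$. For the potential $f(i^\pm)=\pm z_i$, $f(0)=0$, direct substitution gives

$$(Lf)(i^\pm)=\pm(UJUz)_i\quad\text{and}\quad(Lf)(0)=0 .$$

With $b_i=\mathbf 1_{i^+}-\mathbf 1_{i^-}$, it follows that

$$b_i^\top L^+b_j=2\big((UJU)^{-1}\big)_{ij}=\frac{2P_{ij}}{u_iu_j}. \tag{23}$$

Apply Proposition 4 to the pairs $b_1,\dots,b_n$ and multiply the estimates by $u_iu_j/2$. $\diamond$

## 6 Conclusion

We have shown that gathering heavy walks and sampling light ones gives all variances of a walk-summable model in time $m^{1+o(1)}\epsilon^{-2/3}$, provided that the margin and the accuracy are at least inverse polynomial. The walks are taken in a multiscale network, where their absolute sums are small even if the model is nearly singular.

The result is asymptotic. Its overhead of $\exp(O(\sqrt{\log m}\,\log\log m))$ is too large for us to claim a practical algorithm. We also do not show that the exponent $2/3$ is optimal. Finally, the errors of different entries share a sketch and are correlated. If they could be made independent and unbiased, the method might also speed up the computation of partition functions and spanning tree counts [10].
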